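# ABC Is Hard to Approximate: A Short Proof by Exact Cover

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attributed Bipartite Co-clustering (ABC) asks for disjoint co-clusters of maximum excess bipartite modularity density, where each side of a co-cluster must be connected and have minimum degree at least $\mu$ in a similarity graph. The main theorem of Kim, Feng, Cong, Zhu, Yu, and Miao (PVLDB 2022) states that, for $\mu\ge3$, ABC is NP-hard and is not in APX unless P = NP. We derive both statements from one elementary reduction from Exact Cover by 3-Sets. For every fixed $\mu\ge 3$, the reduction shows that it is NP-hard to decide whether the optimum is positive. Thus, unless P = NP, no multiplicative approximation guarantee is possible in polynomial time for such $\mu$.

## 1 INTRODUCTION

In an attributed bipartite network, the edges relate nodes on opposite sides, and the attributes tell us which nodes on the same side are alike. Kim et al. [6] introduced the ABC problem to find co-clusters that respect both kinds of information. The edges are scored by the excess bipartite modularity density (EBMD), and the attributes impose a constraint with a degree threshold $\mu$. Their main theoretical result [6, Theorems 3 and 4] is that, for $\mu\ge3$, ABC is NP-hard and is not in APX unless P = NP.

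The only earlier proof we know is the one in [6], and it has three layers. The first is the theorem of Amini et al. [1] that the smallest subgraph of minimum degree at least $k\ge3$ has no constant-factor approximation unless P = NP. That theorem rests on the hardness of approximating Vertex Cover, followed by gap amplification. The second is a reduction to ABC, analyzed by differentiating the objective. The third is a series of numerical estimates aimed at an L-reduction. For an input graph with $N$ nodes, the argument takes $\mu=N+k$ and the L-reduction parameter $\alpha=4N^2$, both of which grow with the input.

**Our idea.** We look only at the *sign* of EBMD, as Dinh et al. [3] did for Newman's modularity. If a co-cluster contains a whole side of the network, its EBMD is positive exactly when it is denser than the network. We construct a network in which only the co-clusters that encode exact covers are this dense. The reason is that $b$ triples cover at most $3b$ elements, with equality only if they are disjoint.

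This paper makes two contributions.

1. **A short proof.** One construction, one counting argument, and one sign computation give both parts of the theorem. The only external result used is the NP-completeness of Exact Cover by 3-Sets.
2. **A stronger conclusion.** The proof applies to each fixed $\mu\ge3$, with 0/1 similarities and only $\mu+1$ nodes on one side. Unless P = NP, it excludes every multiplicative ratio, constant or not.

## 2 PROBLEM DEFINITION

We recall the model of [6].

**Definition 1.** *(Attributed bipartite network).* An attributed bipartite network $G=(U,V,E,A,F)$ is a bipartite graph $(U,V,E)$ with attributes $A(x)$ for each node $x$ and a function $F$ that scores two nodes on the same side by their attributes. Given a threshold $\epsilon$, the *similarity graph* of a side joins distinct nodes $x,y$ when $F(x,y)\ge\epsilon$.

Any two graphs on $U$ and $V$ can serve as the similarity graphs. As in the social-network setting of [6], let $A(x)$ list the friends of $x$, let $F$ be 1 for friends and 0 otherwise, and take $\epsilon=1$. We therefore specify similarity graphs directly.

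**Definition 2.** *(Attributed co-cluster).* A nonempty subset of $U$ or of $V$ is *cohesive* if it induces a connected subgraph of minimum degree at least $\mu$ in the similarity graph. This is the similarity constraint of [6]. An *attributed co-cluster* is a pair $c=(c_U,c_V)$ of cohesive sets $c_U\subseteq U$ and $c_V\subseteq V$.

**Definition 3.** *(EBMD).* Let $l_c$ be the number of edges of $E$ between $c_U$ and $c_V$. Let $d_c^U$ and $d_c^V$ be the sums of the degrees, in $(U,V,E)$, of the nodes of $c_U$ and of $c_V$. The EBMD of a set $C$ of disjoint co-clusters is

$$
X(G,C)=\sum_{c\in C}\left[\mathcal X_c\frac{l_c}{|E|}-\mathcal X_c^2\frac{d_c^Ud_c^V}{|E|^2}\right],
\qquad\text{where}\qquad
\mathcal X_c=\frac{l_c}{|c_U||c_V|}-\frac{|E|}{|U||V|}.
$$

Thus $\mathcal X_c$ is the density of $c$ minus the density of $G$.

**Problem definition 1.** *(ABC).* Given $G$, $\epsilon$, and $\mu$, a *solution* is a set $C$ of pairwise node-disjoint attributed co-clusters, which need not cover all nodes. Find a solution that maximizes $X(G,C)$.

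We write OPT for the maximum. For $\rho\ge1$, a $\rho$-approximation algorithm returns, in polynomial time, a solution of value at least $\mathrm{OPT}/\rho$. Membership in APX requires such an algorithm for some constant $\rho$.

## 3 THEORETICAL ANALYSIS

### 3.1 NP-hardness

An instance of *Exact Cover by 3-Sets* (X3C) is a set $Q$ of $n$ *elements* and a family $T$ of $s$ three-element subsets of $Q$, called *triples*. The question is whether there is an *exact cover*, that is, a subfamily of $T$ that partitions $Q$. X3C is NP-complete [5], [4, problem SP2].

**Theorem 1.** *For every fixed integer $\mu\ge3$, it is NP-hard to decide whether an ABC instance has a solution of positive EBMD, even when $F$ is 0/1-valued and $|V|=\mu+1$. In particular, ABC is NP-hard for every such $\mu$.*

**Proof.** Let $(Q,T)$ be an X3C instance. We may assume $n<3s$, since otherwise the only candidate for an exact cover is $T$ itself. Adding three new elements, together with the triple they form, preserves this inequality and the answer. So we may also assume that $n$ is even and $n\ge3(\mu+1)$.

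Let $R$ be a connected $(\mu-1)$-regular graph on $Q$. For instance, identify $Q$ with $\mathbb Z_n$ and join each even $i$ to the $\mu-1$ odd residues $i-1,\,i+1,\dots,\,i+2\mu-5$. As $\mu\ge3$, this graph contains the cycle $0,1,\dots,n-1$.

*Construction.*

- Let $U=Q\cup T\cup Z$, where $Z$ consists of $3s-1-n$ dummy nodes, so that $|U|=4s-1$. The similarity graph of $U$ consists of $R$, a clique on $T$, and an edge from each triple to each of its three elements. The dummy nodes are isolated in it.
- Let $V$ have $\mu+1$ nodes, with a complete similarity graph. Fix $v_0\in V$.
- Let $E$ contain all pairs in $U\times V$ except the $s$ pairs $(t,v_0)$ with $t\in T$.

This takes polynomial time. The theorem follows from the two steps below, in which $b=|S\cap T|$.

*Step 1. Every cohesive $S\subseteq U$ satisfies $|S|\le4b$. Some cohesive $S$ attains equality if and only if an exact cover exists.*

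A cohesive $S$ contains no dummy node. An element in $S$ has only $\mu-1$ neighbors in $R$, so it must belong to a triple in $S$. Hence $|S\cap Q|\le3b$, that is, $|S|\le4b$.

Suppose equality holds. Then the $b$ triples in $S$ cover $3b>0$ elements of $S$, so they are disjoint. Each element in $S$ is therefore adjacent to just one triple in $S$, and needs all of its $\mu-1$ neighbors in $R$ to be in $S$. Since $R$ is connected, $Q\subseteq S$. Thus $S\cap T$ is an exact cover.

Conversely, let $T'$ be an exact cover and let $S=Q\cup T'$, so that $|S|=4|T'|$. The set $T'$ is a clique on $n/3\ge\mu+1$ nodes. Each element has one neighbor in $T'$ and $\mu-1$ neighbors in $Q$. So $S$ is cohesive.

*Step 2. The solutions of positive EBMD are exactly the single co-clusters $(S,V)$ with $S$ cohesive and $|S|=4b$.*

The only cohesive subset of $V$ is $V$ itself. A solution is therefore either empty, with value 0, or a single co-cluster $c=(S,V)$. In the latter case $d_c^U=l_c$ and $d_c^V=|E|$, so

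$$
X(G,\{c\})=\frac{l_c}{|E|}\,\mathcal X_c\,(1-\mathcal X_c). \tag{1}
$$

Since $l_c>0$ and $\mathcal X_c<1$, this value has the sign of $\mathcal X_c$. The network misses $s$ of its possible edges and the co-cluster misses $b$, so

$$
(\mu+1)\,\mathcal X_c=\frac{s}{4s-1}-\frac{b}{|S|}=\frac{b-s\,(4b-|S|)}{(4s-1)\,|S|}. \tag{2}
$$

If $|S|=4b$, the last numerator is $b>0$. Otherwise $4b-|S|\ge1$ by Step 1, and the numerator is at most $b-s\le0$. □

**Example 1.** Let $\mu=3$ and $Q=\{0,\dots,11\}$, with triples $\{0,1,2\}$, $\{3,4,5\}$, $\{6,7,8\}$, $\{9,10,11\}$, and $\{2,3,6\}$. Then $R$ is a 12-cycle, $|U|=19$, $|V|=4$, and $|E|=71$.

- Taking $Q$ and the first four triples gives $\mathcal X_c=\frac{60}{64}-\frac{71}{76}=\frac1{304}>0$.
- Taking $Q$ and all five triples gives $\mathcal X_c=\frac{63}{68}-\frac{71}{76}=-\frac5{646}<0$.

**Remark 1.** Definition 2 of [6] describes a co-cluster as densely connected, without setting a threshold. We leave density to the objective, as the hardness proof in [6] does. The co-cluster of an exact cover is connected by bipartite edges, is denser than $G$, and has density $1-\frac1{4(\mu+1)}\ge\frac{15}{16}$. Theorem 1 therefore still holds if co-clusters are required to be connected, denser than $G$, or of density at least $15/16$.

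### 3.2 Inapproximability

**Theorem 2.** *Fix an integer $\mu\ge3$. Unless P = NP, ABC has no $\rho$-approximation algorithm for any finite $\rho\ge1$, even if $\rho$ depends on the instance. In particular, unless P = NP, ABC is not in APX and has no PTAS.*

**Proof.** If $\mathrm{OPT}>0$, such an algorithm returns a solution of value at least $\mathrm{OPT}/\rho>0$. Otherwise no solution has positive value. Computing the EBMD of the output in exact rational arithmetic thus decides the problem of Theorem 1 in polynomial time. □

This completes the proof of the main theorem of [6].

**Remark 2.** One may prefer to define APX only on instances with a positive optimum. For fixed $\mu\ge3$, every constant ratio $\rho$ remains NP-hard to achieve on those instances, as follows.

Pad the X3C instance until also $n/3>\rho\mu$, and carry out the construction. Add to $U$ a new similarity component $D$ that is connected and $\mu$-regular on $4\mu$ nodes, built in the same way as $R$. Join $D$ completely to $V$, except that $\mu$ of its nodes miss $v_0$. The only new cohesive set is $D$ itself.

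Now $|U|=4(s+\mu)-1$. So Step 2 holds with $s+\mu$ in place of $s$, and with $b$ counting the nodes of $S$ that miss $v_0$. The positive solutions are $(D,V)$, with $b=\mu$, and those given by exact covers, with $b=n/3$. All of them have the same density and satisfy $l_c=(4\mu+3)b$. By (1), their values are proportional to $b$. Hence OPT is always positive, and a $\rho$-approximation must return an exact cover whenever one exists.

## 4 RELATED WORK

The ABC problem, EBMD, and the statement reproved here are due to Kim et al. [6]. Their objective extends the excess modularity density of Chen et al. [2] to bipartite networks. Our construction keeps two features of their reduction. Some nodes lower the density of a co-cluster but are needed for the degree constraint, and other nodes are isolated in the similarity graph and affect only the global terms of EBMD. Here the number of isolated nodes is chosen so that the density of the network separates exact covers from all other candidates.

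For modularity without attributes, Miyauchi and Sukegawa [7] prove that maximizing Barber's bipartite modularity is NP-hard. Dinh et al. [3] exclude every multiplicative ratio for Newman's modularity on weighted graphs and multigraphs, unless P = NP, by showing that it is NP-hard to decide whether the optimum is positive. The passage from Theorem 1 to Theorem 2 is the same argument. Their reductions start from Partition and Max-Cut, and involve neither EBMD nor a degree constraint.

Among problems with degree constraints, the closest is that of Peng et al. [8], who seek a connected subgraph of minimum degree at least $k$ with the largest average node weight. Maximizing $\mathcal X_c$ on our instances is a problem of this kind. Their inapproximability proof, like that of [6], relies on Amini et al. [1]. Encoding coverage by leaving each element node one neighbor short of the threshold is a known device in $k$-core reductions; see, for example, Zhou et al. [9], who take the other $k-1$ neighbors from an auxiliary clique. We take them from a connected regular graph on the elements themselves. In the equality case of Step 1, this makes one element force all the others, so no further gadget is needed.

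## 5 CONCLUSION

For every fixed $\mu\ge3$, we reduced X3C directly to the question of whether an ABC instance has a solution of positive EBMD. It follows that, for these $\mu$, ABC is NP-hard and has no polynomial-time multiplicative approximation unless P = NP. The proof uses no earlier inapproximability result. It does not address $\mu\le2$ or additive approximation.
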